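\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\pf}[1]{\medskip\noindent\textit{Proof of #1.}}
\newcommand{\epf}[1]{\par\noindent\textit{End of proof of #1.}\medskip}

\title{Exact conditions for uniqueness and stability of nondegenerate
stochastic systems with Markov switchings and concentration points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic differential equations of a random structure with Lipschitz
coefficients, bounded uniformly nondegenerate diffusion, and jumps on an arbitrary
countable set of times, which may be dense. The $k$-th jump has size $O(\gamma_k)$
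and Lipschitz constant $O(\ell_k)$, where $\ell_k\to0$ and $\sum\gamma_k^\nu<\infty$
for some $\nu<1$. In dimension at least two we find a necessary and sufficient
condition on the times, sizes and Lipschitz constants for all such systems to have
a pathwise unique strong solution. It is expressed through an energy of finite sets
of jumps, which controls the worst-case divergence of solutions from above and from
below. For $\ell_k\le1/3$ the same energy gives an exact condition for almost
Lipschitz mean square stability, uniformly over the jump functions, and a sufficient
condition for exponential stability. For Brownian motion with jump times decreasing
to zero, the threshold for uniqueness in law is given by the law of the iterated
logarithm.
\end{abstract}

\section{Introduction}

The theory of impulsive systems usually starts from a positive dwell time between
jumps. Lukashiv and Malyk \cite{LM} studied existence and uniqueness without this
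assumption, when the jump times $t_k$ have a finite concentration point. Stability
and stabilization were then treated in \cite{LMCN,LMSN}. If the $k$-th jump is
bounded by $\gamma_k$ and has Lipschitz constant $\ell_k=\sqrt{L_k}$, the conditions
adopted in \cite{LMCN} are $\sum\gamma_k<\infty$, $\sum L_k<\infty$ and
\begin{equation}\label{old}
\ln\varepsilon+N_\varepsilon\sum_{k\le N_\varepsilon}L_k\to-\infty
\quad(\varepsilon\downarrow0),\qquad
N_\varepsilon=\inf\Big\{n:\sum_{k\ge n}\gamma_k<\varepsilon\Big\}.
\end{equation}
Unless all $L_k$ vanish, \eqref{old} forces $\gamma_k$ to decay exponentially. It
also makes no use of the times $t_k$, although \cite{LMCN} singles out the relation
between the magnitudes and the times of the jumps as an important issue. We determine
this relation for systems with nondegenerate noise.

An example shows what has to be explained. Consider $dx=\sigma\,dw$, $x(0)=0$, with
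jumps
\[
\Delta x(1/k)=k^{-2}\min\{1,|x(1/k-)|/r_k\},\qquad r_k=\sum_{j>k}j^{-2}.
\]
Their Lipschitz constants are $O(1/k)$. For $\sigma=0$ both $0$ and
$\sum_{1/k\le t}k^{-2}$ are solutions. We shall see that for $\sigma\ne0$ the solution
is unique and strong. On the other hand, in the plane there are smooth jumps at the
same times, with Lipschitz constants $O(1/k)$ and sizes $O(k^{-3/2})$, for which the
noisy system has no strong solution.

To every finite set $S$ of jump times we assign an energy $\En(S)$, computed from the
numbers $(t_k,\gamma_k,\ell_k)$ by a convex minimization. A \emph{cascade} is an
infinite sequence of sets of energy at least one, running backward in time, in which
the sizes $\gamma_k$ decrease at most geometrically. Our main result, Theorem 3, is
the following.
\begin{quote}
Let the dimension be at least two, let $t_k\in(0,T]$ be arbitrary distinct times, let
$\ell_k\to0$, and let $\sum\gamma_k^\nu<\infty$ for some $\nu<1$. All systems with
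Lipschitz coefficients, bounded uniformly nondegenerate diffusion, and jumps of size
$O(\gamma_k)$ and Lipschitz constant $O(\ell_k)$ have a pathwise unique strong solution
if and only if there is no cascade.
\end{quote}
It follows from an upper and a lower estimate for the divergence of solutions
(Theorems 1 and 2), which also give the stability results (Theorem 4). Theorem 5
concerns uniqueness in law.

That noise can restore uniqueness is known from Zvonkin \cite{Z} and Veretennikov
\cite{V}. For drifts that are singular in time see \cite{BFGM,GG}, and for jumps driven
by a Poisson measure see \cite{XZ}. In the opposite direction, Tsirelson \cite{T} found
a path-dependent drift with no strong solution. Markovian examples with additive noise
were obtained recently by Hess-Childs and Rowan \cite{HR}, for random distributional
drifts, and by Luo and Zhao \cite{LZ}, for critical drifts and by means of Lyapunov
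exponents. These results do not cover jumps at prescribed accumulating times. We know
of no earlier necessary and sufficient condition for that problem.

Several of our tools are borrowed. Energy estimates for moments of derivatives come
from \cite{BFGM}, and time-dependent Fourier weights are common in hydrodynamic
stability \cite{BGM}. Uniqueness is derived from a H\"older flow in \cite{Sh}. The lower
estimate uses random shears \cite{P}, negative moments of the distance between
trajectories \cite{BS}, and the complex Riesz products of \cite{SZ}. Our contribution
is the energy $\En$, the proof that it governs the divergence of solutions from both
sides, and the resulting criteria.

\section{Problem statement}

Let $K=\{t_1,t_2,\dots\}\subset(0,\infty)$ consist of distinct points, listed in any
order. On a basis $(\Omega,\mathfrak F,(\mathfrak F_t),\Prob)$ consider the equation
in $\R^m$
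\begin{equation}\label{sde}
dx(t)=\big[a(t,\xi(t),x(t))-\kappa x(t)\big]dt+b(t,\xi(t),x(t))\,dw(t),
\qquad x(0)=x_0,
\end{equation}
with Markov switchings
\begin{equation}\label{jump}
\Delta x(t_k)=g(t_k,\xi(t_k-),\eta_k,x(t_k-)).
\end{equation}
Here $w$ is an $m$-dimensional $(\mathfrak F_t)$-Wiener process, $\kappa\ge0$ is a
damping parameter, and the Markov chains $\xi,\eta$ are jointly independent of $w$.
The coefficients are measurable, and for all $t,y,h,x,x'$
\begin{gather}
|a(t,y,0)|\le L,\qquad
|a(t,y,x)-a(t,y,x')|+|b(t,y,x)-b(t,y,x')|\le L|x-x'|,\label{lip}\\
|b|\le L,\qquad bb^T\ge\sigma^2I,\qquad\sigma>0,\label{ell}\\
|g(t_k,y,h,x)|\le\gamma_k,\qquad
|g(t_k,y,h,x)-g(t_k,y,h,x')|\le\ell_k|x-x'|.\label{gb}
\end{gather}
The numbers $\gamma_k,\ell_k$ are positive and $\sum_{t_k\le T}\gamma_k<\infty$ for
every $T$. The case $a=0$, $\kappa=0$, $b=I$ is called the \emph{Brownian system}.

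We take $\xi,\eta$ to be $\mathfrak F_0$-measurable and argue conditionally on them.
All upper estimates are uniform in their values, so we write simply $a(t,x)$, $b(t,x)$
and $g_k(x)$. We put $\|Y\|_2=(\E|Y|^2)^{1/2}$. Positive constants $c,C$ may change from
line to line.

\head{Definition 1} A solution is a c\`adl\`ag adapted process such that
\[
x(t)=x_0+\int_0^t[a(s,x(s))-\kappa x(s)]\,ds+\int_0^tb(s,x(s))\,dw(s)
+\sum_{t_k\le t}g_k(x(t_k-)).
\]
It is strong if it is adapted to the completed filtration generated by $w(s),\xi(s)$,
$s\le t$, and $\eta_k$, $t_k\le t$. Pathwise uniqueness means that, on any basis, two
solutions with the same $w,\xi,\eta,x_0$ coincide.

\head{Definition 2} For a closed interval $J$ of length $|J|\ge0$ put
\[
\mu_k(J)=\min\{\ell_k,\ \gamma_k|J|^{-1/2}\}.
\]
Positive weights $\lambda_k$ on a finite set $S\subset K$ are admissible if
\begin{equation}\label{carl}
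\sum_{t_k\in S\cap J}\frac{\mu_k(J)^2}{\lambda_k}\le1\qquad\text{for every }J.
\end{equation}
The \emph{energy} $\En(S)$ is the infimum of $\sum_{t_k\in S}\lambda_k$ over admissible
weights. We also put
\[
\Lambda(S)=\min\sum_{i}\big(1+\En(S_i)\big),
\]
where the minimum is over the partitions of $S$ into blocks $S_i$ that are consecutive
in time. By convention $\Lambda(\emptyset)=1$.

\medskip
Up to a constant, $\mu_k(J)$ bounds the Lipschitz constant of $g_k$ after averaging
over a Brownian displacement of duration $|J|$.

\head{Definition 3} A \emph{cascade} is a sequence of finite sets
$S_1,S_2,\dots\subset K$ such that, for some $\rho\in(0,1)$ and all $n$,
\[
\max S_{n+1}<\min S_n,\qquad \En(S_n)\ge1,\qquad
\gamma_k\ge\rho^n\ \text{ for }t_k\in S_n.
\]

\head{Lemma 1}
\begin{enumerate}
\item[(i)] $\En$ and $\Lambda$ increase with $S$. For disjoint $S,S'$,
\[
\En(S)+\En(S')\le\En(S\cup S')\le\big(\En(S)^{1/2}+\En(S')^{1/2}\big)^2 .
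\]
\item[(ii)] $\En(S)\ge\sum_S\ell_k^2$, and
$\big(\sum_{S\cap J}\mu_k(J)\big)^2\le\En(S)\le\big(\sum_S\ell_k\big)^2$ for every $J$.
\item[(iii)] $\En(S)\le2\sum_S(\ell_k^2+\gamma_k^2/\Delta_k)$, where $\Delta_k$ is the
distance from $t_k$ to the next point of $S$, and $\Delta_k=\infty$ for the last point.
\item[(iv)] The existence of a cascade is unaffected if $\En(S_n)\ge1$ is replaced by
$\En(S_n)\ge c$, or if $(\gamma_k,\ell_k)$ is replaced by $(A\gamma_k,A\ell_k)$ with
$A>0$.
\item[(v)] If $S$ contains $n$ sets of a cascade, then $\Lambda(S)\ge n$.
\end{enumerate}

\pf{Lemma 1}
(i) The restriction of admissible weights to a subset is admissible. This gives
monotonicity and the first inequality. If $\lambda,\lambda'$ are admissible on $S,S'$,
then $\lambda/\tau$ and $\lambda'/(1-\tau)$ together are admissible on the union.
Optimize over $\tau\in(0,1)$.

(ii) We have $\En(\{t_k\})=\ell_k^2$, so the first and last bounds follow from (i). The
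remaining one follows from \eqref{carl} and the Cauchy--Schwarz inequality.

(iii) Take $\lambda_k=2(\ell_k^2+\gamma_k^2/\Delta_k)$. The last point of $S\cap J$
contributes at most $1/2$ to \eqref{carl}. The others contribute at most
$\sum\Delta_k/(2|J|)\le1/2$.

(iv) The factor $A$ multiplies $\En$ by $A^2$. Merge the sets $S_n$ in groups of a fixed
length, use (i), and decrease $\rho$.

(v) A partition into $j$ consecutive blocks splits at most $j-1$ of the $n$ sets. By (i)
its cost is at least $j+n-(j-1)$.
\epf{Lemma 1}

\section{Upper estimate for the divergence of solutions}

For a finite set $S\subset K$, let $X^S_{s,t}(x)$ be the value at time $t$ of the solution
that starts from $x$ at time $s$ and makes only the jumps in $S\cap(s,t]$.

\head{Theorem 1} Let \eqref{lip}--\eqref{gb} hold, let $S\subset K\cap(s,t]$ be finite,
and let $\ell_k\le1/3$ on $S$. For every $\theta\in(0,1)$ there is
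$C=C(\theta,m,L,\sigma)$ such that
\begin{equation}\label{upper}
\|X^S_{s,t}(x)-X^S_{s,t}(x')\|_2\le
e^{-\theta\kappa(t-s)+CW}\,|x-x'|^\theta(1+|x|+|x'|)^{1-\theta},
\end{equation}
where $W=t-s+\Lambda(S)+\sum_S\gamma_k$.

\medskip
The proof uses a Lyapunov functional built from the weights $\lambda_k$. We first
describe how such a functional changes under one jump.

Fix an even integer $p$, let $V=(\R^m)^{\otimes p}$, and let
$\mathsf R(G)=(G^T)^{\otimes p}$ for an $m\times m$ matrix $G$. In this section
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\R^m;V)$. We consider smooth
even Fourier multipliers $\psi$ with
\begin{equation}\label{mik}
1\le\psi\le2,\qquad|\partial^\alpha\psi(\zeta)|\le C_\alpha|\zeta|^{-|\alpha|},
\end{equation}
denote the corresponding operator also by $\psi$, and put
$\|f\|_\psi^2=\langle\psi f,f\rangle$.

We need the Calder\'on commutator theorem in the form due to Coifman and Meyer
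\cite{CM}; see also \cite[Ch.~VII]{St}. For a Lipschitz function $v$, the operator
$[\psi,v]\partial_j$ is bounded on $L^2$ with norm at most $C\,\mathrm{Lip}(v)$, where
$C$ depends only on $m$ and finitely many $C_\alpha$. (The usual statement has
$1+|\zeta|$ in \eqref{mik}. Since $\psi$ is smooth and the estimate is dilation
invariant, a dilation reduces our case to that one.) Integration by parts then gives,
for a Lipschitz vector field $v$,
\begin{equation}\label{comm}
|\langle\psi f,v\cdot\nabla f\rangle|\le C\,\mathrm{Lip}(v)\,\|f\|^2.
\end{equation}

\head{Lemma 2} Let $g:\R^m\to\R^m$ be smooth, with $|g|\le\gamma$ and
$\mathrm{Lip}(g)\le\ell\le1/3$. For $f\in H^1(\R^m;V)$ put
\[
(Uf)(x)=\mathsf R(I+\nabla g(x))\,f(x+g(x)),\qquad
[f]^2=\int\min\{\ell^2,\gamma^2|\zeta|^2\}\,|\hat f(\zeta)|^2d\zeta,
\]
with the unitary Fourier transform. Then, with $C$ depending only on $m,p$ and the
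$C_\alpha$,
\[
\|Uf\|_\psi^2\le\|f\|_\psi^2+C\ell^2\|f\|^2+C\|f\|\,[f].
\]

\pf{Lemma 2}
Let $Q(f,f')=\langle\psi Uf,Uf'\rangle-\langle\psi f,f'\rangle$. The maps
$F_\tau(x)=x+\tau g(x)$, $0\le\tau\le1$, are uniformly bi-Lipschitz. The functions
$f^\tau=f\circ F_1\circ F_\tau^{-1}$ join $f\circ F_1$ to $f$ and satisfy
\[
\partial_\tau f^\tau=-v_\tau\cdot\nabla f^\tau,\qquad
v_\tau=g\circ F_\tau^{-1},\qquad \mathrm{Lip}(v_\tau)\le2\ell .
\]
By \eqref{comm}, $\big|\|f\circ F_1\|_\psi^2-\|f\|_\psi^2\big|\le C\ell\|f\|^2$. Also
$\|Uf-f\circ F_1\|\le C\ell\|f\|$. Since $Q$ is symmetric, it follows that
\begin{equation}\label{crude}
|Q(f,f')|\le C\ell\|f\|\|f'\|.
\end{equation}

Write $f=f_0+f_1$, where $f_1$ is the part with frequencies $|\zeta|\le\ell/\gamma$. Then
$[f]^2=\ell^2\|f_0\|^2+\gamma^2\|\nabla f_1\|^2\le\ell^2\|f\|^2$. By \eqref{crude},
\[
|Q(f,f)-Q(f_1,f_1)|\le C\|f\|\,[f].
\]
Integrating $\partial_\tau(f_1\circ F_\tau)$ gives
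$\|f_1\circ F_1-f_1\|\le C\gamma\|\nabla f_1\|$. Hence, if $\mathsf R'$ is the derivative
of $\mathsf R$ at $I$,
\[
Uf_1-f_1=\mathsf R'(\nabla g)f_1+f_2,\qquad \|f_2\|\le C\ell^2\|f\|+C[f].
\]
In particular $\|Uf_1-f_1\|\le C\ell\|f\|$. The expression $\mathsf R'(\nabla g)$ is
linear in $\nabla g$ with constant coefficients. Moving the derivative off $g$, we get
\[
|\langle\psi f_1,\mathsf R'(\nabla g)f_1\rangle|
\le C\gamma\|f_1\|\|\nabla f_1\|\le C\|f\|\,[f].
\]
Insert these bounds in
$Q(f_1,f_1)=2\langle\psi f_1,Uf_1-f_1\rangle+\|Uf_1-f_1\|_\psi^2$.
\epf{Lemma 2}

\pf{Theorem 1}
We may assume that $a,b$ are step functions of time and that $a,b,g_k$ are smooth in
$x$, with bounded derivatives of all positive orders. Indeed, approximate
$\tau\mapsto(a,b)(\tau,\cdot)$ in measure by step functions with values in its range, and
mollify in $x$. This preserves \eqref{lip}--\eqref{gb} with $2L,\sigma/2$ in place of
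$L,\sigma$. The solutions converge in probability, and \eqref{upper} passes to the limit
by Fatou's lemma. For the differentiability of smooth flows see \cite{Ku}.

\emph{Step 1: the equation for the moments.} Let
$\iota=(\sum_ie_i\otimes e_i)^{\otimes p/2}\in V$ and
\[
M(\tau,x)=\E\,\mathsf R(\nabla X^S_{\tau,t}(x))\,\iota,\qquad s\le\tau\le t.
\]
The scalar product of $M$ with $z^{\otimes p}$ equals $\E|\nabla X^S_{\tau,t}(x)z|^p$.
Thus $\E|\nabla X^S_{\tau,t}(x)|^p\le C|M(\tau,x)|$. The function $M$ is smooth in $x$ and
is bounded together with its derivatives. For $R\ge1$ put
\[
\chi(x)=R^{-m/2}(1+|x|^2/R^2)^{-m-1},\qquad u=\chi M.
\]
The quantities $\|u(t)\|$, $(1+|x|)|\nabla\ln\chi|$ and $|\nabla^2\chi|/\chi$ are bounded
uniformly in $R$.

Between jumps, the tensor power of the Jacobian of the flow solves a linear It\^o equation.
Its coefficients are polynomials in $\nabla a$ and $\nabla b$, apart from the drift term
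$-p\kappa$. The backward Kolmogorov equation for $M$ therefore gives, with $\Sigma=bb^T$
and summation over $i,j$,
\begin{equation}\label{pde}
-\partial_\tau u=\tfrac12\partial_i(\Sigma^{ij}\partial_ju)+a\cdot\nabla u
+B^i\partial_iu+B^0u
-\kappa\big(pu+x\cdot\nabla u-(x\cdot\nabla\ln\chi)u\big).
\end{equation}
The matrices $B^0,\dots,B^m$ involve no second derivatives of $a,b$ and are bounded in
terms of $m,p,L$. At a jump time the chain rule gives
\begin{equation}\label{ujump}
u(t_k-,x)=\frac{\chi(x)}{\chi(x+g_k(x))}\,\big(U_ku(t_k)\big)(x),
\end{equation}
where $U_k$ is the operator of Lemma 2 for $g_k$.

\emph{Step 2: the Lyapunov functional.} Let $S'=S\cap(s',t']$ be one block of a partition
of $S$, with admissible weights $\lambda_k$. Fix $\epsilon\in(0,1/3]$ with
$3\epsilon(1+L^2)\le\sigma^2/2$. For $s'\le\tau\le t'$ put
\[
\psi_\tau(\zeta)=1+\epsilon\sum_{t_k\in S',\ t_k\le\tau}
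\frac{q_k(\zeta)}{\lambda_k}\,e^{-(\tau-t_k)|\zeta|^2},\qquad
q_k(\zeta)=\frac{\ell_k^2\gamma_k^2|\zeta|^2}{\ell_k^2+\gamma_k^2|\zeta|^2}.
\]
For $|J|=|\zeta|^{-2}$ we have $\mu_k(J)^2/2\le q_k(\zeta)\le\mu_k(J)^2$. Cover
$(-\infty,\tau]$ by intervals of this length. Then \eqref{carl} yields
\[
\sum_{t_k\in S',\ t_k\le\tau}\frac{q_k(\zeta)}{\lambda_k}e^{-(\tau-t_k)|\zeta|^2/2}
\le\sum_{i\ge0}e^{-i/2}\le3 .
\]
Moreover, for $d\ge0$,
\[
|\partial^\alpha(q_ke^{-d|\zeta|^2})|\le C_\alpha|\zeta|^{-|\alpha|}q_ke^{-d|\zeta|^2/2}.
\]
Hence $1\le\psi_\tau\le1+3\epsilon$, and \eqref{mik} holds with constants depending only
on $\alpha$ and $m$. Our functional is $\mathcal V(\tau)=\|u(\tau)\|_{\psi_\tau}^2$.

Between jumps, $-\partial_\tau\psi_\tau=|\zeta|^2(\psi_\tau-1)\le3\epsilon|\zeta|^2$. The
second-order term of \eqref{pde} contributes to $-\mathcal V'$ the amount
\[
-\langle\psi_\tau\partial_iu,\Sigma^{ij}\partial_ju\rangle
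\le-(\sigma^2-3\epsilon L^2)\|\nabla u\|^2 .
\]
Apply \eqref{comm} to the vector fields $a$ and $x$. With a constant $C_0$ that depends
only on $m$, we obtain
\[
-\mathcal V'\le-\tfrac12\sigma^2\|\nabla u\|^2+C\|u\|\|\nabla u\|+C\|u\|^2
-2(p-C_0)\kappa\mathcal V\le\big(C-2(p-C_0)\kappa\big)\mathcal V.
\]

At $t_k$ we have $\psi_{t_k-}=\psi_{t_k}-\epsilon q_k/\lambda_k$. Write $u=u(t_k)$ and
define $[u]$ with $\gamma_k,\ell_k$. Then
\[
C\|u\|\,[u]\le\frac{\epsilon}{2\lambda_k}[u]^2+C\lambda_k\|u\|^2
\le\frac{\epsilon}{\lambda_k}\langle q_ku,u\rangle+C\lambda_k\|u\|^2 .
\]
Also $\ell_k^2\le\lambda_k$, by \eqref{carl} with $J=\{t_k\}$. Lemma 2 now gives
$\|U_ku\|^2_{\psi_{t_k-}}\le(1+C\lambda_k)\mathcal V(t_k)$. The scalar factor in
\eqref{ujump} differs from $1$ by at most $e^{C\gamma_k}-1$. Multiplication by it has norm
at most $1+2(e^{C\gamma_k}-1)\le e^{2C\gamma_k}$ with respect to $\|\cdot\|_\psi$. Thus
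\[
\mathcal V(t_k-)\le e^{C(\lambda_k+\gamma_k)}\mathcal V(t_k).
\]
Combining the two estimates and taking the infimum over the weights, we find
\[
\|u(s')\|^2\le2\exp\Big\{\big(C-2(p-C_0)\kappa\big)(t'-s')
+C\En(S')+C\sum_{S'}\gamma_k\Big\}\|u(t')\|^2 .
\]

\emph{Step 3.} Multiply these bounds over the blocks of an optimal partition. Since
$\int_{|x|\le R}|M|\,dx\le CR^m\|u\|$, for every even $p$ we get
\begin{equation}\label{grad}
\int_{|x|\le R}\E|\nabla X^S_{s,t}(x)|^p\,dx\le R^me^{-(p-C_0)\kappa(t-s)+CW},
\qquad C=C(p,m,L,\sigma).
\end{equation}
Take $p$ with $\max\{m,C_0\}/p\le1-\theta$, and take $R=1+|x|+|x'|$. Morrey's inequality
\[
|f(x)-f(x')|^p\le C|x-x'|^{p-m}\int_{|z|\le R}|\nabla f|^p\,dz,
\]
together with \eqref{grad} and $|x-x'|\le R$, gives \eqref{upper}.
\epf{Theorem 1}

\head{Remark 1} By conditioning and H\"older's inequality, \eqref{upper} also holds for
square integrable $\mathfrak F_s$-measurable $x,x'$, with $\|\cdot\|_2$ in place of
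$|\cdot|$ on the right.

\section{Construction of expanding jumps}

We now show that $\Lambda(S)$ is the correct quantity in Theorem 1. In this section the
system is Brownian and planar. For $m>2$ the construction is made in the first two
coordinates.

\head{Lemma 3} Let $1\le\En(S)\le2$, and let $\ell_k\le1/3$ and $\gamma_k\ge r>0$ on $S$.
There are smooth random jump functions $g_k$, $t_k\in S$, independent of $w$ and satisfying
\eqref{gb}, with the following property. If two solutions with the same $w$ start before $S$
from any two points with difference $z\ne0$, then their difference $z'$ after $S$ satisfies
\begin{equation}\label{drift}
\E|z'|^{-1/2}\le\beta_0|z|^{-1/2}+Cr^{-1/2}.
\end{equation}
The constants $\beta_0\in(0,1)$ and $C$ are absolute.

\pf{Lemma 3}
\emph{Step 1: duality.} Let $\zeta_n=3^{-n}/r$, and let $\mathcal D_n$ be the partition of
$[0,\infty)$ into half-open cells of length $\zeta_n^{-2}$. We use $0\le n\le n_*$, where
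one cell of $\mathcal D_{n_*}$ contains $S$. Put $\mu_{kn}=\min\{\ell_k,\gamma_k\zeta_n\}$,
so that $\mu_{k0}=\ell_k$. Minimize $\sum_S\lambda_k$ over positive weights subject to
\[
\sum_{t_k\in S\cap I}\mu_{kn}^2/\lambda_k\le1,\qquad I\in\mathcal D_n,\quad0\le n\le n_*.
\]
For every $J$ there is an $n$ such that $\mu_k(J)\le\mu_{kn}$ for all $k$ and $S\cap J$ is
covered by ten cells of $\mathcal D_n$. Hence $10\lambda$ is admissible, and the minimum is
at least $1/10$.

The problem is convex and strictly feasible. So at the minimizer there are Lagrange
multipliers $\pi_I\ge0$, vanishing on the inactive constraints, such that
$\lambda_k^2=\sum_n\pi_{I_n(k)}\mu_{kn}^2$. Here $I_n(k)$ is the cell of $\mathcal D_n$
containing $t_k$. Dividing by $\lambda_k$ and summing gives $\sum\lambda_k=\sum\pi_I$. Put
$c_{kn}=\pi_{I_n(k)}^{1/2}\mu_{kn}/\lambda_k$. Then
\begin{equation}\label{dual}
\sum_nc_{kn}^2=1,\qquad
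\sum_n\sum_{I\in\mathcal D_n}\Big(\sum_{t_k\in S\cap I}c_{kn}\mu_{kn}\Big)^2
=\sum_I\pi_I\ge\frac1{10}.
\end{equation}

\emph{Step 2: the profiles.} Let $n_k$ be the largest $n\le n_*$ with
$\zeta_n\ge\ell_k/\gamma_k$. Define $h_k=(h_k^++h_k^-)/10$, where
\[
h_k^+(y)=\ell_k\int_0^y\mathrm{Im}\prod_{n\le n_k}(1+ic_{kn}\cos\zeta_nv)\,dv,\qquad
h_k^-(y)=\gamma_k\,\mathrm{Im}\prod_{n>n_k}(1+ic_{kn}\sin\zeta_ny).
\]
These products, and all their subproducts, have modulus at most $e^{1/2}<2$. The sums
$\sum\varepsilon_n\zeta_n$ with $\varepsilon_n\in\{0,\pm1\}$ are distinct. In particular the
first integrand has mean zero. It has period $2\pi/\zeta_{n_k}\le2\pi\gamma_k/\ell_k$, so
$|h_k^+|\le2\pi\gamma_k$. Also $|(h_k^-)'|\le2\gamma_k\sum_{n>n_k}\zeta_n\le3\ell_k$.
Therefore
\[
|h_k|\le\gamma_k,\qquad|h_k'|\le\ell_k .
\]
Each $h_k$ is a trigonometric polynomial of period $2\pi/\zeta_{n_*}$ with frequencies at
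most $3/(2r)$. The Fourier coefficient of $h_k'$ at $\zeta_n$ is $c_{kn}\mu_{kn}/20$.

Let $B$ be a scalar Wiener process and let $\varphi$ be independent of it and uniform over
the period. The process
\[
H(y)=\sum_{t_k\in S}h_k(y+\varphi+B(t_k))
\]
is stationary in $y$, and its components of different frequencies are orthogonal. Keep only
the frequencies $\zeta_n$, and then only the pairs of times in a common cell. By
\eqref{dual},
\[
\E H'(0)^2\ge\frac1{400}\sum_n\sum_{j,k}c_{jn}\mu_{jn}c_{kn}\mu_{kn}
e^{-\zeta_n^2|t_j-t_k|/2}\ge c .
\]

We claim that $\E H'(0)^4\le C$. The scaling $x\to\delta x$, $t\to\delta^2t$,
$\gamma_k\to\delta\gamma_k$ changes neither $\En(S)$ nor the law of $H'(0)$. So for this
claim we may assume $S\subset(0,1]$ and $\sum_S\gamma_k\le1$. For the jumps
$h_k(x_1+\varphi)e_2$, one entry of $\nabla X^S_{0,1}(x)$ is $H'(x_1)$. Apply \eqref{grad}
with $p=4$ and $R=1$, and average over $\varphi$. The claim follows by stationarity.

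The Paley--Zygmund inequality and the bound on the frequencies now give
\begin{equation}\label{pz}
\Prob\{|H'(0)|\ge c\}\ge c,\qquad\|H''(0)\|_2\le C/r.
\end{equation}

\emph{Step 3: the shears.} Let $e$ be uniform on the unit circle, independent of $\varphi$
and $w$, and set
\[
g_k(x)=h_k(e\cdot x+\varphi)\,e^\perp .
\]
These jumps do not change $e\cdot x$, which is a Wiener process given $e$. Its starting
value is absorbed by $\varphi$. In the basis $(e,e^\perp)$ write
$z=|z|(\cos\omega,\sin\omega)$. Then, in law,
\[
z'=|z|(\cos\omega,\ \sin\omega+\varsigma\cos\omega),\qquad
\varsigma=\int_0^1H'(\tau|z|\cos\omega)\,d\tau,
\]
where $\omega$ is uniform and independent of $H$. Put
\[
F(s,\omega)=\big(\cos^2\omega+(\sin\omega+s\cos\omega)^2\big)^{-1/4}.
\]
Both $F$ and $|\partial_sF|$ are bounded by the integrable function $|\cos\omega|^{-1/2}$.
A linear shear preserves area, so $\E F(s,\omega)^4=1$ for every fixed $s$. By Jensen's
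inequality the continuous function $\E F(s,\omega)$ is less than $1$ for $s\ne0$. It equals
$1$ at $s=0$ and tends to $0$ at infinity. Hence \eqref{pz} gives
\[
\E F(H'(0),\omega)\le\beta_0<1.
\]
Given $\omega$, the second bound in \eqref{pz} shows that $\varsigma-H'(0)$ has mean square
norm at most $C|z|/r$. Thus
\[
\E F(\varsigma,\omega)\le\beta_0+C\min\{1,|z|/r\}\le\beta_0+C(|z|/r)^{1/2}.
\]
Multiplying by $|z|^{-1/2}$ gives \eqref{drift}.
\epf{Lemma 3}

\head{Theorem 2} Let $m\ge2$, let $S\subset K\cap(0,T]$ be finite, and let $\ell_k\le1/3$
and $\gamma_k\ge r>0$ on $S$. For every $\delta>0$ there are smooth nonrandom jump functions
satisfying \eqref{gb} for which the Brownian system obeys
\[
\|X^S_{0,T}(\delta e_1)-X^S_{0,T}(0)\|_2\ge c\min\{e^{c\Lambda(S)}\delta,\ r\},
\]
with an absolute constant $c>0$.

\pf{Theorem 2}
Go through $S$ in time order and close a block as soon as its energy reaches $1$. By Lemma 1,
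one point raises $\En^{1/2}$ by at most $1/3$. We obtain $n$ blocks with energies in $[1,2]$
and a remainder of energy less than $1$. Therefore
\begin{equation}\label{count}
\Lambda(S)\le3n+2,\qquad\En(S)^{1/2}\le2n+1.
\end{equation}
Use Lemma 3 independently on the $n$ blocks and put $g_k=0$ on the remainder. Iterating
\eqref{drift}, we find that the differences $z,z'$ before and after $S$ satisfy
\begin{equation}\label{iter}
\E|z'|^{-1/2}\le\beta_0^n|z|^{-1/2}+Cr^{-1/2}.
\end{equation}
For some realization of the jump functions the same bound holds for the expectation over $w$
alone. It remains to use \eqref{count} and $\|z'\|_2\ge(\E|z'|^{-1/2})^{-2}$.
\epf{Theorem 2}

\section{Existence, uniqueness and stability in the mean square}

\head{Theorem 3} Let $K\subset(0,T]$.
\begin{enumerate}
\item[(i)] Suppose that $\sum\gamma_k^\nu<\infty$ for some $\nu\in(0,1)$, that
$\ell_k\le1/3$ for all but finitely many $k$, and that there is no cascade. Then every system
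\eqref{sde}--\eqref{jump} satisfying \eqref{lip}--\eqref{gb} has a strong solution, and
pathwise uniqueness holds.
\item[(ii)] Suppose that $m\ge2$, that $\ell_k\to0$, and that there is a cascade. Then there
are $A<\infty$ and smooth nonrandom $g_k$, with $|g_k|\le A\gamma_k$ and
$\mathrm{Lip}(g_k)\le A\ell_k$, for which the Brownian system has on some basis two solutions
with the same $w$, with $x(0)=x'(0)=0$, and with $x(T)\ne x'(T)$ almost surely.
\end{enumerate}
Consequently, if $m\ge2$, $\ell_k\to0$ and $\sum\gamma_k^\nu<\infty$ for some $\nu\in(0,1)$,
the absence of a cascade is necessary and sufficient for all systems with \eqref{lip},
\eqref{ell}, $\sup|g_k|=O(\gamma_k)$ and $\mathrm{Lip}(g_k)=O(\ell_k)$ to have a pathwise
unique strong solution.

\pf{Theorem 3}
(i) We can solve successively between the finitely many jumps with $\ell_k>1/3$. So assume
that all $\ell_k\le1/3$, and allow a square integrable initial value. By Gronwall's
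inequality, solutions that use any subset of the jumps have uniformly bounded second moments
on $[0,T]$. Fix $t\le T$ and $\theta\in(\nu,1)$.

\emph{Step 1: deleting jumps.} Let $S\subset K\cap(0,t]$ be finite. Let $x$ be any solution of
the system with jump set $K'$, where $S\subset K'\subset K$. We claim that
\begin{equation}\label{del}
\|x(t)-X^S_{0,t}(x(0))\|_2\le
C\sum_{t_k\in(0,t]\setminus S}e^{C\Lambda(S\cap(t_k,t])}\gamma_k^\theta,
\end{equation}
where $C$ depends only on $\theta,m,L,\sigma,\kappa,T,\sum\gamma_k$ and a bound for
$\|x(0)\|_2$.

Let $0=\tau_0<\dots<\tau_j=t$ be the points of $S\cup\{0,t\}$. The difference in \eqref{del}
equals
\[
\sum_{i=1}^j\Big[X^S_{\tau_i,t}\big(x(\tau_i)\big)
-X^S_{\tau_i,t}\big(X^S_{\tau_{i-1},\tau_i}(x(\tau_{i-1}))\big)\Big].
\]
By Gronwall's inequality the two arguments in the $i$-th term differ in $\|\cdot\|_2$ by at
most $C\sum\gamma_k$, summed over $t_k\in(\tau_{i-1},\tau_i]\setminus S$. Theorem 1, Remark 1
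and the inequality $(\sum\gamma_k)^\theta\le\sum\gamma_k^\theta$ give \eqref{del}.

\emph{Step 2: the choice of $S$.} Let $r,\rho\in(0,1)$, and move backward in time from $t$. At
stage $n=1,2,\dots$ collect the jump times with $\gamma_k\ge r\rho^n$, passing over the others,
until the collected set $S_n$ has energy at least $1$. Then begin the next stage strictly to
the left of $S_n$. Only finitely many times are eligible at each stage.

If every stage were completed, the sets $S_n$ would form a cascade with ratio $r\rho$. So some
stage $n_*$ reaches time $0$ without being completed. Let $S_{n_*}$ be what it has collected,
and put $S=S_1\cup\dots\cup S_{n_*}$. All the sets $S_n$ have energy at most $2$.

A time $t_k$ passed over at stage $n$ satisfies $\gamma_k<r\rho^n$ and
$\Lambda(S\cap(t_k,t])\le3n$. Choose $\rho$ with $e^{3C}\rho^{\theta-\nu}\le1$. Then \eqref{del}
becomes
\begin{equation}\label{small}
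\|x(t)-X^S_{0,t}(x(0))\|_2\le Cr^{\theta-\nu}\sum_k\gamma_k^\nu .
\end{equation}

\emph{Step 3.} The set $S$ does not depend on the solution, and $r$ is arbitrary. Hence any two
solutions agree almost surely at each $t$, and they are indistinguishable by right continuity.

Let $x^N$ be the strong solution with jump set $\{t_1,\dots,t_N\}$. This set contains $S$ for
large $N$, so \eqref{small} shows that $x^N(t)$ is Cauchy in mean square for every $t$. The same
is true of $x^N(t_k-)$, which equals $(I+g_k)^{-1}(x^N(t_k))$ for $N\ge k$. By dominated
convergence and Doob's inequality, the two integrals and the sum in Definition 1 converge
uniformly on $[0,T]$ in mean square. The limit of $x^N$ is therefore a strong solution.

\smallskip
(ii) Let $(S_n)$ be a cascade with ratio $\rho$. Choose an integer $j$ with
$\beta_0^j\le\rho^{1/2}/2$, and put $A=2j+1$. The sets $S_n$ are disjoint, so there is $n_0$ such
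that $A\ell_k\le1/3$ on $S_n$ for $n\ge n_0$. For the bounds $(A\gamma_k,A\ell_k)$ each $S_n$ has
energy at least $A^2$. By \eqref{count} it yields at least $j$ blocks. Put the random jumps from
the proof of Theorem 2 independently on the sets $S_n$, $n\ge n_0$, and put $g_k=0$ elsewhere.

Let $x^N,\tilde x^N$ start from $0$ and $\rho^{N+1}e_1$ and use only the jumps in
$S_{n_0},\dots,S_N$. Let $z_n$ be their difference after $S_n$, and put
$v_n=\rho^{n/2}\E|z_n|^{-1/2}$. Then $v_{N+1}=1$, and \eqref{iter} with $r=\rho^n$ gives
\[
v_n\le\tfrac12v_{n+1}+C,\qquad n_0\le n\le N.
\]
Thus $\E|x^N(T)-\tilde x^N(T)|^{-1/2}$ is bounded in $N$. By Fatou's lemma we can fix a
realization of the jump functions and a subsequence along which the expectation over $w$ stays
bounded.

Consider the triple consisting of $w$ and the two sequences of jumps $(\Delta x^N(t_k))_k$ and
$(\Delta\tilde x^N(t_k))_k$. Each sequence lies in the compact product of the balls of radii
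$A\gamma_k$. So a further subsequence converges in law to a triple $(w,(y_k),(y_k'))$. Put
\[
x(t)=w(t)+\sum_{t_k\le t}y_k,\qquad x'(t)=w(t)+\sum_{t_k\le t}y_k' .
\]
Since $\sum\gamma_k<\infty$, these paths depend continuously on the triple in the uniform norm.
For fixed $k$ the jump relation at $t_k$ holds for all large $N$, so in the limit
$y_k=g_k(x(t_k-))$ and $y'_k=g_k(x'(t_k-))$. The independence of the future increments of $w$
from the past of the triple also passes to the limit. Hence $x,x'$ are solutions on the basis
generated by the triple. By lower semicontinuity $\E|x(T)-x'(T)|^{-1/2}<\infty$, which proves
(ii).

The last assertion follows from (i), (ii) and Lemma 1(iv).
\epf{Theorem 3}

\head{Remark 2} The times $t_k$ may be random, provided that they and $\xi,\eta$ are jointly
independent of $w$. Include them in $\mathfrak F_0$ and condition. Then part (i) applies
whenever there is almost surely no cascade.

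\medskip
Under \eqref{ell} the system has no equilibrium, so we study the stability of an arbitrary
solution. Let $x,x'$ be the solutions with initial values $x_0,x_0'$ and the same $w,\xi,\eta$.
Put $K_r=\{t_k:\gamma_k\ge r\}$.

\head{Theorem 4} Let \eqref{lip}--\eqref{gb} hold and let all $\ell_k\le1/3$. Suppose that for
some $\nu\in(0,1)$ we have $\sum_{t_k\le t}\gamma_k^\nu<\infty$ for all $t$.
\begin{enumerate}
\item[(i)] Let $K\subset(0,T]$ and
\begin{equation}\label{olog}
\Lambda(K_r)=o(\ln(1/r)),\qquad r\downarrow0.
\end{equation}
Then there is a unique strong solution, and for every $\theta\in(0,1)$ and all $x_0,x_0'$ in a
fixed ball
\begin{equation}\label{hol}
\sup_{t\le T}\|x(t)-x'(t)\|_2\le C_\theta|x_0-x_0'|^\theta .
\end{equation}
The constant is the same for all jump functions satisfying \eqref{gb}. Conversely, if $m\ge2$
and this uniform estimate holds for the Brownian system on the unit ball for every
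$\theta\in(0,1)$, then \eqref{olog} holds.
\item[(ii)] Let $K\subset(0,\infty)$, and let $\Lambda(S)+\sum_S\gamma_k\le D(1+t)$ for all $t$
and all finite $S\subset K\cap(0,t]$. Then there is a unique strong solution, and with
$C=C(m,L,\sigma)$
\[
\E|x(t)-x'(t)|^2\le e^{C(1+D)(1+t)-\kappa t}\,|x_0-x_0'|\,(1+|x_0|+|x_0'|).
\]
So for $\kappa>C(1+D)$ every solution is stable in the mean square and attracts all other
solutions at an exponential rate.
\end{enumerate}

\pf{Theorem 4}
In both parts Lemma 1(v) excludes a cascade on any bounded interval, so Theorem 3(i) applies.

(i) Let $\delta=|x_0-x_0'|\in(0,1)$; larger $\delta$ are covered by the bound on second moments.
Take $\theta'\in(\max\{\theta,\nu\},1)$. Theorem 1 and \eqref{del} with $S=K_r\cap(0,t]$ give
\[
\|x(t)-x'(t)\|_2\le Ce^{C\Lambda(K_r)}\big(\delta^{\theta'}+r^{\theta'-\nu}\big).
\]
Choose $r^{\theta'-\nu}=\delta$. By \eqref{olog} the exponential factor is at most
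$C\delta^{\theta-\theta'}$, which gives \eqref{hol}.

For the converse, apply Theorem 2 with $S=K_r$ and $\delta=r^2$, all other jumps being zero. We
get $c\min\{e^{c\Lambda(K_r)}r^2,r\}\le C_\theta r^{2\theta}$. For $\theta>1/2$ and small $r$
this forces
\[
c\Lambda(K_r)\le2(1-\theta)\ln(1/r)+O(1).
\]
Let $r\downarrow0$ and then $\theta\uparrow1$.

(ii) Apply Theorem 1 with $\theta=1/2$ to the approximations $x^N$ from the proof of
Theorem 3(i), and let $N\to\infty$.
\epf{Theorem 4}

\section{Uniqueness in law at one concentration point}

When pathwise uniqueness fails, the law of the solution may still be determined. The next result
places no restriction on the Lipschitz constants.

\head{Theorem 5} Let $m\ge1$, $t_k\downarrow0$ and $\Gamma(t)=\sum_{t_k\le t}\gamma_k$. Let $B$
be a scalar Wiener process. Uniqueness in law holds for the Brownian system with every choice of
nonrandom Borel functions $|g_k|\le\gamma_k$ if and only if
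\begin{equation}\label{lower}
\Prob\{B(t)+\Gamma(t)<0\text{ for arbitrarily small }t>0\}=1.
\end{equation}
In particular, it holds if $\limsup_{t\downarrow0}\Gamma(t)/\sqrt{2t\ln\ln(1/t)}<1$, and it fails
for some smooth $g_k$ if the lower limit exceeds $1$.

\pf{Theorem 5}
Assume \eqref{lower}. For $0<s<t$ there are finitely many jumps in $(s,t]$, so all solutions have
the same transition kernel $P_{s,t}$. Couple the solutions started from $x,x'$ at time $s$ by
reflection \cite{LR}, choosing the mirror anew after each jump, and let them move together once
they meet. Until then their distance has the increments of $2B$ between jumps, and it grows by at
most $2\gamma_k$ at $t_k$. The total variation distance between $P_{s,t}(x,\cdot)$ and
$P_{s,t}(x',\cdot)$ is therefore at most
\[
\Prob\big\{\tfrac12|x-x'|-B(s)+B(\tau)+\Gamma(\tau)\ge0\ \text{ for all }\tau\in[s,t]\big\}.
\]
By \eqref{lower} this tends to $0$ as $s\to0$ and $|x-x'|\to0$. Every solution tends to $x_0$ as
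$s\to0$. Hence any two solutions have the same law at time $t$, and so the same law from time $t$
on. Since $t>0$ is arbitrary, their laws coincide.

Suppose that \eqref{lower} fails. By Blumenthal's zero-one law, almost surely $B+\Gamma\ge0$ near
$0$. Choose $d_k>0$ with $\sum d_kt_k^{-1/2}<\infty$. The Borel--Cantelli lemma gives
\begin{equation}\label{stay}
B(t_k)+\Gamma(t_k-)\ge d_k\quad\text{for all large }k,\ \text{almost surely}.
\end{equation}
By translation take $x_0=0$. Let $g_k(x)=\gamma_kf(x_1/d_k)e_1$, where $f$ is smooth and odd,
$|f|\le1$, and $f=1$ on $[1,\infty)$. With $B=w_1$, the process $w+\Gamma e_1$ solves the system
before the earliest $t_k$ at which the inequality in \eqref{stay} fails. This is a positive
stopping time, after which finitely many jumps remain. So the process extends to a solution $x$,
and $x_1(t_k-)>0$ for all large $k$. The process $-x$ is a solution driven by $-w$, and it has a
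different law.

The last assertion follows from the law of the iterated logarithm.
\epf{Theorem 5}

\head{Remark 3} In the Brownian system $w$ is a function of $x$. If uniqueness in law holds and
one solution has the form $x=F(w)$, then every solution has this form, with the same $F$. Hence a
system that is unique in law but not pathwise unique has no strong solution.

\section{Model example}

\noindent Case 1. Let $m\ge2$ and
\[
t_k=1/k,\qquad\gamma_k=k^{-\alpha},\qquad\ell_k=k^{-\beta},\qquad\alpha>1,\ \beta>0.
\]
For Brownian systems with nonrandom jumps of size $O(\gamma_k)$ and Lipschitz constant
$O(\ell_k)$ there are three regimes.
\begin{center}
\begin{tabular}{ll}
\toprule
Parameters & Behaviour\\
\midrule
$\beta>1$, or $\alpha>3/2$ and $\beta>1/2$ & always a pathwise unique strong solution\\
$\alpha<3/2$ and $\beta\le1$ & uniqueness in law can fail\\
all other values & always unique in law; a strong solution can fail to exist\\
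\bottomrule
\end{tabular}
\end{center}

In the first regime either $\sum\ell_k$ or $\sum(\ell_k^2+k^2\gamma_k^2)$ converges. By
Lemma 1(ii) and (iii) the energies of disjoint sets tend to zero, so there is no cascade.

Outside the first regime consider the sets $\{t_k:2^n\le k<2^{n+1}\}$. Their energies are bounded
below by Lemma 1(ii). For $\beta\le1/2$ use $\sum\ell_k^2$. For $\beta\le1$ and $\alpha\le3/2$ use
$J=[0,2^{-n}]$, for which $\mu_k(J)\ge c2^{-n}$. So there is a cascade, and Theorem 3(ii) applies.

If $\alpha\ge3/2$, then $\Gamma(t)=O(\sqrt t)$, and Theorem 5 and Remark 3 give the third regime.
If $\alpha<3/2$, then \eqref{stay} holds with $d_k=\Gamma(t_k-)/2$. The jumps in the proof of
Theorem 5 then have Lipschitz constants $O(1/k)$, which gives the second regime.

Condition \eqref{old} fails for all $\alpha,\beta$. The choice $\alpha=3/2$, $\beta=1$ shows that,
for decreasing times, $\sum\gamma_k<\infty$ and $\sum L_k<\infty$ alone do not guarantee a strong
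solution.

\medskip
\noindent Case 2. Let $K$ be the set of dyadic rationals in $(0,1)$, so that every time in $[0,1]$
is a concentration point. At the points $i2^{-j}$ with $i$ odd, which we call level $j$, let
$\gamma_k=2^{-\alpha j}$ and $\ell_k=2^{-\beta j}$, where $\alpha>1$ and $\beta>0$. For $m\ge2$,
all systems of Theorem 3 have a pathwise unique strong solution if and only if $\beta\ge1/2$.

For $\beta<1/2$, let $S_n$ consist of the points of level $Nn$ in $(2^{-n},2^{-n+1})$. If $N$ is
large, then $\sum_{S_n}\ell_k^2\ge1$ for all $n$, and we have a cascade.

Let $\beta=1/2$; larger $\beta$ only decrease the energy. An interval $J$ contains at most one
point with $2^{-j}>|J|$, and at most $2^{j+1}|J|$ points of each remaining level $j$. Hence
\[
\sum_{t_k\in J}\mu_k(J)^2/\ell_k^2\le1+2\sum_j2^{-2(\alpha-1)j},
\]
so $\En(S)\le C\sum_S\ell_k^2$. In a cascade the levels in $S_n$ would lie between some
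$j_n\to\infty$ and $Cn$. The smallest interval $I_n$ containing $S_n$ would then satisfy
$1\le Cn|I_n|+o(1)$. This is impossible, because the $I_n$ are disjoint and $\sum1/n=\infty$. Thus
uniqueness holds for $\beta=1/2$, although $\sum L_k=\infty$.

\medskip
\noindent Case 3. Consider the scalar equation $dx=-\kappa x\,dt+\sigma\,dw$ with the jumps
\[
\Delta x=k^{-2}\tanh(k^{5/4}x)\quad\text{at the times }n-1/k,\qquad n\ge1,\ k\ge5.
\]
Let $\sigma=0$, and let $\Phi$ be the map over one period. The jumps are positive for $x>0$, so for
every $N$
\[
\liminf_{x\downarrow0}\Phi(x)/x\ge e^{-\kappa}\prod_{k=5}^N(1+k^{-3/4}).
\]
The product diverges, and the zero solution is unstable for every $\kappa$.

Now fix $\sigma>0$. By Lemma 1(iii) the energies of finite sets within one period are bounded by
$C\sum(k^{-3/2}+k^{-2})$. Theorem 4(ii) applies, and for large $\kappa$ all solutions approach each
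other exponentially in the mean square.

\section{Discussion}

The times of the jumps matter through the amount of diffusion between them. Jumps that follow each
other too quickly for the noise to act can reinforce one another, and their energy is
$(\sum\ell_k)^2$. Jumps with $\gamma_k\le\ell_k\sqrt{\Delta_k}$ are decorrelated by the noise, and by
Lemma 1 their energy is comparable to $\sum\ell_k^2$. Condition \eqref{carl} accounts for all
intermediate time scales at once.

The direction of time also matters. Two solutions can separate from a common point only if there is
an infinite cascade of expansions in the past. If $t_k$ increases to its concentration point, there
is no cascade, and the difficulty is the loss of stability measured by Theorem 4.

Our criteria are exact for classes of systems defined by the bounds \eqref{gb}, up to a constant
factor in Theorem 3. An individual system may be well posed in the presence of a cascade. Unlike
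\cite{LMCN}, we assume nondegenerate noise, and the example in the introduction shows that
Theorem 3(i) is false without noise.

\section{Conclusion}

For systems with Lipschitz coefficients and bounded uniformly nondegenerate diffusion, the energy
$\En$ expresses the relation between the sizes, the Lipschitz constants and the times of the jumps.
In dimension at least two, when $\ell_k\to0$ and $\sum\gamma_k^\nu<\infty$ for some $\nu<1$, it
decides unique strong solvability of the whole class for an arbitrary countable set of jump times.
With $\ell_k\le1/3$ in place of $\ell_k\to0$, it also decides uniform almost Lipschitz stability in
the mean square.

We have not treated the borderline case in which only $\sum\gamma_k<\infty$, the necessary condition
for pathwise uniqueness in dimension one, or jump times that depend on the Wiener process.

\end{document}
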